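# Polygraphic interpretations without orthogonality and nondeterministic exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract –** Yves Guiraud proves termination of a first-order functional program, and bounds its complexity, by interpreting a reduced polygraphic translation of it. We study what becomes of these two conclusions when the rules may overlap. Termination survives for every finite left-linear term rewriting system (TRS), provided that the interpretation is cartesian, has heats in a positive cancellative monoid and pays for duplicating the operations that occur in patterns. The complexity bound does not survive. For each $k\ge1$, the left-linear constructor systems with an additive polynomial polygraphic interpretation of degree at most $k$ accept, under unrestricted rewriting, exactly the languages of $\mathrm{NTIME}(2^{O(n^k)})$. Yet their polygraphic programs make only $O(n^k)$ computation steps. One pair of overlapping rules suffices for the lower bound. Affine and arbitrary polynomial currents on constructors give the doubly and triply exponential classes. We also refute Guiraud's criterion based on multiset heats.

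## 1 Introduction

A TRS can be translated into one of Albert Burroni's polygraphs [7, 13], a rewriting system on circuits in which duplications, erasures and permutations are gates. Termination can then be proved with a polygraphic interpretation [8]: currents flow along the wires, gates produce heat, and each rule lowers the total heat. The many rules that manage the extra gates make this impractical, and Yves Guiraud has shown how to discard some of them [9]. In particular, for a weakly orthogonal constructor system, one never has to duplicate a function. He obtains termination proofs, together with polynomial complexity bounds, for programs such as division.

Guiraud observes that weak orthogonality cannot simply be removed, and leaves the role of this hypothesis for further study. The difficulty can be seen on the following rules:
$$\mathsf{coin}\to0(e),\quad \mathsf{coin}\to1(e),\quad \mathsf{both}(z)\to\mathsf{and}(z,z),\quad \mathsf{and}(0(e),1(e))\to e.$$
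The term $\mathsf{both}(\mathsf{coin})$ reduces to $e$. Its circuit does not, since the reduced translation must toss the coin before copying it. So an interpretation of the reduced translation seems to say nothing about some reductions of the TRS.

Here we measure how much it says. We first prove that cartesian interpretations still give termination, under the conditions of theorem 3.1.2, with a bound that is exponential in the heat. Our main result, theorem 3.2.1, is that this exponential is a real gain in computational power. With theorem 3.3.1, it gives the last column of the following table. The middle column is due to Guillaume Bonfante, Adam Cichon, Jean-Yves Marion and Hélène Touzet, who state it for functions [4]. Both columns concern constructor systems that need not be confluent.

| Constructors | Polynomial interpretation on terms | Polynomial polygraphic interpretation |
|---|---|---|
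| additive | $\mathrm{NP}$ | $\mathrm{NEXP}$; in degree $k$, $\mathrm{NTIME}(2^{O(n^k)})$ |
| affine | $\mathrm{NTIME}(2^{O(n)})$ | $\mathrm{NTIME}(2^{2^{O(n)}})$ |
| polynomial | $\mathrm{NTIME}(2^{2^{O(n)}})$ | $\mathrm{NTIME}(2^{2^{2^{O(n)}}})$ |

In the additive case, weakly orthogonal systems stay in P and innermost rewriting stays in NP. Adding the two rules for $\mathsf{coin}$ to an orthogonal system reaches all of NEXP. Since $\mathrm{NP}\neq\mathrm{NEXP}$, this limit on the method is unconditional.

The closest results are the following. Bonfante and Guiraud characterise deterministic and nondeterministic polynomial time by polygraphic programs [5, 6]; they evaluate circuits, whereas we evaluate the original terms. Bonfante shows that non-confluence turns three characterisations of P into P, NP and PSPACE [3]. Cynthia Kop and Jakob Grue Simonsen prove that first-order cons-free systems, without a strategy, characterise the deterministic class E [12]. We borrow their idea of storing a set in an unevaluated nondeterministic term. They note that overlaps do not directly give classes such as NE in their setting; our case $k=1$ gives exactly NE. Finally, the simple interpretations of [5] require the output current of a function to be at least the sum of its inputs. Like the division example of [9], our lower bound does not satisfy this requirement. It can satisfy the analogous one with a maximum (remark 3.2.6).

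Section 2 recalls translations (2.1) and interpretations (2.2), then defines accepted languages (2.3). Section 3 contains the upper bound and examples that delimit it (3.1), the matching lower bound (3.2) and its extension to other constructors (3.3). We use the standard notions of rewriting from [2].

## 2 Translations, interpretations and accepted languages

### 2.1 Polygraphic translations

All our TRSs are finite, one-sorted and left-linear. An operation is *matched* when it occurs strictly below the root of some left-hand side. In a *constructor system*, the operations are split into *functions* and *constructors*, the roots of left-hand sides are functions, and the matched operations are constructors. The first-order functional programs of [9] are the weakly orthogonal constructor systems.

We need only the following facts about the translation of a TRS $\Sigma$ [9, section 2.3]. Its gates, or *2-cells*, are the operations of $\Sigma$ and three *structure 2-cells*: duplication $\delta$, erasure $\varepsilon$ and permutation $\tau$. Its rules are called *3-cells*.

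Each rule $l\to r$ gives a *computation 3-cell*. Its source is the tree of $l$. Its target is a circuit of structure 2-cells, which distributes the variables, followed by the tree of $r$.

Each operation $c$ gives *structure 3-cells* that move $c$ through $\delta$, $\varepsilon$ and $\tau$. One of them, the *duplication 3-cell* of $c$, replaces $c$ followed by $\delta$ with one $\delta$ on each input, some permutations and two copies of $c$.

The *polygraphic program* of a constructor system consists of the computation 3-cells and the structure 3-cells of the constructors.

### 2.2 Polygraphic interpretations

Let $X$ and $Y$ be non-empty ordered sets. Let $M$ be a commutative monoid with a terminating strict order for which addition is strictly monotone. We call $M$ *positive* when $0$ is its least element, and *cancellative* when $a+c\ge b+c$ implies $a\ge b$. The monoids used in [9] have both properties: they are $\mathbb N$ and the monoids $[X]$ of finite multisets over a terminating order.

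**Definition 2.2.1.** An *interpretation* into $(X,Y,M)$ gives three monotone maps to each 2-cell $\varphi$ with $s$ inputs and $s'$ outputs: a descending current $\varphi_*:X^s\to X^{s'}$, an ascending current $\varphi^*:Y^{s'}\to Y^s$ and a heat $[\varphi]:X^s\times Y^{s'}\to M$. In a circuit, currents are propagated through the gates and heats are added.

The interpretation is *weakly compatible* with a 3-cell when the currents and the heat of the source are pointwise at least those of the target. It is *compatible* when, moreover, the inequality on heats is always strict. It is *cartesian* when $Y$ is a singleton $*$, $\delta_*(x)=(x,x)$ and $\tau_*(x,y)=(y,x)$.

Consider a cartesian interpretation and an assignment $\rho$ of currents to variables. We write $t_*(\rho)$ for the output current of the tree of a term $t$, and $[t](\rho)$ for the total heat of its operations. We omit $\rho$ when $t$ is ground.

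**Lemma 2.2.2.** *Consider a cartesian interpretation with $M$ positive and cancellative. If it is compatible with the computation 3-cell of $l\to r$, then, for every $\rho$,*
$$l_*(\rho)\ge r_*(\rho),\qquad [l](\rho)>[r](\rho)+\sum_{x\text{ in }r}(n_x-1)\,[\delta](\rho(x)),\tag{1}$$
*where $n_x$ is the number of occurrences of $x$ in $r$. If it is weakly compatible with the duplication 3-cell of $c$, then*
$$[\delta](c_*(\vec x))\ \ge\ [c](\vec x)+\sum_i[\delta](x_i).\tag{2}$$

*Proof.* In a circuit of structure 2-cells, every wire carries the current of the input it comes from. Making $n_x$ copies of $x$ takes at least $n_x-1$ duplications, and the other heats are at least $0$. This gives (1). In the same way, the duplication 3-cell gives $[c](\vec x)+[\delta](c_*(\vec x))\ge2[c](\vec x)+\sum_i[\delta](x_i)$, and we cancel $[c](\vec x)$. ∎

### 2.3 Polynomial interpretations and accepted languages

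To accept a language, a constructor system comes with a unary function $\mathsf{main}$, a constant constructor $e$ and two unary constructors for the input letters, usually written $0$ and $1$. We identify the word $b_1\cdots b_n$ with the term $b_1(\cdots b_n(e))$. As in [12], no strategy is imposed:
$$L(\Sigma)=\{\,w\in\{0,1\}^*\mid \mathsf{main}(w)\to^*e\,\}.$$

**Definition 2.3.1.** A *polynomial polygraphic interpretation* of a constructor system is a cartesian interpretation into $(\mathbb N\setminus\{0\},*,\mathbb N)$ such that:

- it is compatible with the computation 3-cells;
- all its maps are polynomials with coefficients in $\mathbb N$;
- constructors and structure 2-cells produce no heat.

Its *degree* is the degree of $[\mathsf{main}]$. It is *additive* when each constructor satisfies $c_*(\vec x)=\sum_ix_i+a_c$ with $a_c\ge1$. It has *affine constructors* when each $c_*$ has degree at most one.

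Here, compatibility with $l\to r$ just means $l_*\ge r_*$ and $[l]>[r]$. Inequalities of this kind are used for innermost complexity, with dependency tuples [15] and cost–size interpretations [10]. The next statement is essentially known from these works and from [5, 6]; it is our point of comparison.

**Proposition 2.3.2.** *Let $\Sigma$ have an additive polynomial polygraphic interpretation of degree $k$. On inputs of length $n$, its polygraphic program makes $O(n^k)$ computation steps. The language it accepts by innermost rewriting is in* NP. *If $\Sigma$ is weakly orthogonal, then $L(\Sigma)$ is in* P.

*Proof.* The heat of $\mathsf{main}(w)$ is $O(n^k)$. Computation 3-cells lower it, and the structure 3-cells of constructors preserve currents and heat.

In a term, count only the heat of the operations that head a reducible subterm. By (1), an innermost step lowers this quantity. Such a step only copies normal forms. If these are shared, it adds a bounded number of nodes to a graph, so innermost reductions can be followed in polynomial time. A left-linear weakly orthogonal system is confluent, so that following one of them is enough. ∎

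## 3 Reduced translations of overlapping systems

### 3.1 The general case

We fix a TRS $\Sigma$, a bound $m\ge1$ on the number of occurrences of a variable in a right-hand side, and a bound $R$ on the sizes of the right-hand sides. We assume given a cartesian interpretation, with $M$ positive and cancellative, that is compatible with the computation 3-cells and weakly compatible with the duplication 3-cells of the matched operations. Variables in the terms being rewritten are treated as constants with an arbitrary current and no heat.

Copying an unevaluated subterm can increase the heat of a term. We therefore count one copy at a time. Each other copy is only charged the heat of $\delta$, which plays the role of a potential, as in amortised analysis [11].

A *marking* of a term $t$ is a set $S$ of positions of $t$ that is closed under prefixes; it may be empty. We write $S/p=\{o\mid po\in S\}$ and define
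$$\theta(t,\emptyset)=[\delta](t_*),\qquad \theta(f(t_1,\dots,t_s),S)=[f]\big((t_1)_*,\dots,(t_s)_*\big)+\sum_i\theta(t_i,S/i)\quad\text{if }S\ne\emptyset.$$
For the full marking, this is $[t]$. A *cover* of $t$ is a finite family of markings whose union contains every position of $t$.

**Lemma 3.1.1.** *Let $t\to t'$ be a step at position $p$. One can assign to each marking $S$ of $t$ some markings of $t'$, its successors, so that:*

1. *if $p\notin S$, the only successor is $S$, and $\theta(t',S)\le\theta(t,S)$;*
2. *if $p\in S$, there are $m$ successors $S_j$, with $\theta(t',S_j)<\theta(t,S)$ and $|S_j|\le|S|+R$;*
3. *the successors of the members of a cover of $t$ form a cover of $t'$.*

*Proof.* Let the step replace $l\sigma$ with $r\sigma$, and put $\rho(x)=(x\sigma)_*$. By (1) and monotonicity, the current does not increase at any position that is not strictly below $p$. If $p\notin S$, then $\theta(t,S)$ is a monotone function of these currents. This proves the first point.

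Assume $p\in S$. By left-linearity, each variable $x$ of $l$ has a unique position $p_x$ in $l$. We put $S_x=S/pp_x$. For $1\le j\le m$, we define $S_j$ as follows:

- it agrees with $S$ outside the subterm at $p$;
- it contains the positions of all the operations of $r$;
- for each variable $x$ of $r$, it marks copy number $\min(j,n_x)$ of $x\sigma$ by $S_x$, and leaves the other copies unmarked.

This is a marking, and $|S_j|\le|S|+R$.

We claim that every subterm $u$ of $l$, at position $o$, satisfies
$$\theta(u\sigma,S/po)\ \ge\ [u](\rho)+\sum_{x\text{ in }u}\theta(x\sigma,S_x).$$
For a variable, this is an equality. If $u$ is not a variable and $po\in S$, we expand $\theta$ and use induction. If $po\notin S$, then $u$ is a proper subterm of $l$, so its root is matched; we use (2) and then induction.

On the other hand, the definition of $S_j$ gives
$$\theta(r\sigma,S_j/p)=[r](\rho)+\sum_{x\text{ in }r}\Big(\theta(x\sigma,S_x)+(n_x-1)[\delta](\rho(x))\Big).$$
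By the claim for $u=l$, inequality (1) and positivity, this is strictly less than $\theta(l\sigma,S/p)$. The contribution of the context does not increase, which proves the second point.

Finally, consider a cover of $t$. Positions outside the subterm at $p$ remain covered. The operations of $r$ are covered, since some member contains $p$. A position in copy number $j$ of $x\sigma$ comes from a position of $t$ that lies in some member $S$. This member contains $p$, and its successor $S_j$ contains the position in question. ∎

**Theorem 3.1.2.** *Let a left-linear TRS $\Sigma$ have a cartesian interpretation, with $M$ positive and cancellative, that is compatible with the computation 3-cells and weakly compatible with the duplication 3-cells of the matched operations. Then $\Sigma$ terminates.*

*If $M=\mathbb N$ and $[t]=H$, then every reduction from $t$ has length at most $1+m+\dots+m^{H-1}$, and every reduct of $t$ has size at most $m^H(|t|+RH)$.*

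*Proof.* We start from the cover of $t$ made of the full marking, and take successors along a reduction. At each step, some member contains the position of the redex. By lemma 3.1.1, the multiset of the values of $\theta$ on the cover strictly decreases. Hence the reduction is finite.

For $M=\mathbb N$, put $\omega(0)=0$ and $\omega(h+1)=1+m\,\omega(h)$. The sum of $\omega(\theta)$ over the cover drops by at least one at each step, so the length is at most $\omega(H)$. The sum of $m^\theta$ does not increase, so the cover has at most $m^H$ members. Lastly, $|S|+R\theta$ does not increase from a marking to its successors, so each member has at most $|t|+RH$ positions. ∎

The theorem applies to every polynomial polygraphic interpretation. In that case, termination alone also follows from dependency pairs [1]. The general bound of Georg Moser and Andreas Schnabl for that method is triply exponential in the length of dependency chains [14].

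**Example 3.1.3.** The bound on lengths is attained. Take the rule $d(x)\to c(x,\dots,x)$, with $m$ copies of $x$, constant currents, $[d]=1$ and no other heat. The term $d^H(e)$ has heat $H$, and its outermost reduction has $1+m+\dots+m^{H-1}$ steps.

**Example 3.1.4.** The duplication 3-cells of the matched operations cannot be discarded. Theorem 3.4.3 of [9] asserts that they can, for a cartesian interpretation into $(X,*,[X])$ whose structure 2-cells produce no heat, provided that every operation satisfies $\varphi_*(\vec x)\ge x_i$ and $\{\varphi_*(\vec x)\}>[\varphi](\vec x)$, and that $[\varphi](\vec x)>\{x_i\}$ for each argument that a rule for $\varphi$ duplicates.

That statement is false. Take $X=\mathbb N$, the single rule $f(a,x)\to f(x,x)$, and
$$a_*=1,\quad[a]=\{0\},\quad f_*(x,y)=\max(x,y)+2,\quad[f](x,y)=\{\max(x,y)+1\}.$$
All the listed conditions hold. The rule is compatible, since $\max(1,x)+2\ge x+2$ and $\{\max(1,x)+1,\,0\}>\{x+1\}$. But $f(a,a)$ reduces to itself. What fails is (2) for the matched operation $a$.

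**Example 3.1.5.** Ascending currents cannot be allowed either. Consider this variant of Yoshihito Toyama's system [18], whose constructors are the constants $p$ and $q$:
$$a\to d(g),\quad d(x)\to f(x,x),\quad f(p,q)\to a,\quad g\to p,\quad g\to q.$$
It has the cycle $a\to d(g)\to f(g,g)\to^*f(p,q)\to a$.

We take $X=*$, $Y=\mathbb N^2$ and $M=\mathbb N$. Let $\delta^*$ be addition, $\tau^*$ the exchange and $\varepsilon^*=(0,0)$, with no heat on these cells. For $y=(y_1,y_2)$, we put $f^*(y)=((4,0),(0,4))$, $d^*(y)=(4,4)$ and
$$[p](y)=y_1,\quad[q](y)=y_2,\quad[g](y)=\max(y_1,y_2)+1,\quad[f]=0,\quad[d]=1,\quad[a]=7.$$
All the 3-cells of the polygraphic program preserve the currents, and its structure 3-cells preserve the heat. The five rules lower the heat: the first three give $7>6$, $1>0$ and $8>7$, and the last two are immediate.

### 3.2 The case of additive constructors

**Theorem 3.2.1.** *For $k\ge1$ and $L\subseteq\{0,1\}^*$, the following are equivalent:*

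1. *$L$ is in $\mathrm{NTIME}(2^{O(n^k)})$.*
2. *$L=L(\Sigma)$ for a left-linear constructor system $\Sigma$ that has an additive polynomial polygraphic interpretation of degree at most $k$.*
3. *The same holds with all currents and heats of degree at most $k$, and with no overlap except that of the rules $\mathsf{coin}\to0(e)$ and $\mathsf{coin}\to1(e)$.*

Clearly 3 implies 2. Under 2, the heat of $\mathsf{main}(w)$ is $O(n^k)$. By theorem 3.1.2, a reduction from this term can be guessed and checked in time $2^{O(n^k)}$, which gives 1.

We now fix $L$ as in 1 and build a system as in 3. It will guess a table of exponential size and check all its entries, using only a constant amount of heat for each bit of an address. We start with a form of the classical tableau argument [16, chapters 8 and 20].

A *stack machine* is deterministic and has finitely many binary stacks, the first of which hold its inputs. It has one accepting state. Every other state either pushes a fixed bit on a fixed stack, or pops a fixed stack and branches on the result: $0$, $1$ or empty. It rejects by running forever. With two stacks per tape, it simulates a multitape Turing machine with constant slowdown.

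For $T:\{0,1\}^N\to\{0,1\}^g$, we write $G(T)$ for the set of all words $\alpha\,T(\alpha)$.

**Lemma 3.2.2.** *There are integers $A,B,g\ge1$ and a stack machine $V$ with the following properties. Let $w$ have length $n$, and put $N=A(n+1)^k$. Then $w\in L$ if and only if some $T:\{0,1\}^N\to\{0,1\}^g$ satisfies*
$$\forall r\in\{0,1\}^N\ \ \exists v_1,\dots,v_4\in G(T):\quad V\text{ accepts }(w,r,v_1,\dots,v_4).\tag{3}$$
*When $V$ accepts inputs of these lengths, it does so within $B(n+1)^k$ steps.*

*Proof.* We read the choices of a machine for $L$ from an infinite binary word $y$. This gives a deterministic one-tape machine that starts on cell $0$ of $w\#y$, never moves to the left of this cell, and halts on it within $2^{O(n^k)}$ steps, whatever $y$ is. It accepts for some $y$ exactly when $w\in L$. We take $A$ even and so large that $Z=2^{N/2}$ exceeds both $n$ and the running time by at least $2$.

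We code the content of a cell, including the state if the head is there, on $g$ bits. A halted configuration is repeated. Let $F$ give the next content of a cell from the contents of this cell and its two neighbours. We read an address $r$ as a pair $(i,j)$ of integers modulo $Z$, and require:

- if $i=0$ and $j\le n$, that $T(i,j)$ is the initial content of cell $j$;
- if $i=0$ and $j>n$, that $T(i,j)$ is a bit, without the head;
- if $i<Z-1$, that $T(i+1,j)=F(T(i,j-1),T(i,j),T(i,j+1))$;
- if $(i,j)=(Z-1,0)$, that $T(i,j)$ carries the accepting state.

The head never crosses between cells $Z-1$ and $0$. Hence these conditions hold for all $r$ exactly when $T$ is the tableau of an accepting run.

The machine $V$ checks that the $v$'s have the addresses $(i,j-1)$, $(i,j)$, $(i,j+1)$ and $(i+1,j)$, then checks the conditions at $r$. To find letter $j$ of $w$, it decrements a binary counter at most $n+1$ times, which costs $O(N+n)$ steps in total. The other operations take $O(N)$ steps. ∎

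**Definition 3.2.3.** The system $\Sigma_L$ has the constant constructor $e$ and the unary constructors $0$, $1$ and $\mathsf{box}$. Below, $b$ and the $b_i$ range over $\{0,1\}$.

The first rules, for $0\le j<k$, compute counters in unary:
$$\begin{aligned}
y_0(x,w,a)&\to1(a),\\
y_{j+1}(e,w,a)&\to y_j(w,w,a),\\
y_{j+1}(b(x),w,a)&\to y_j(w,w,y_{j+1}(x,w,a)).
\end{aligned}$$
We use the abbreviations $\nu^j_0(w)=e$ and $\nu^j_{c+1}(w)=y_j(w,w,\nu^j_c(w))$. For a word $w$ of length $n$, induction on $j$ shows that $y_j(w,w,a)$ puts $(n+1)^j$ letters $1$ in front of $a$. So $\nu^j_c(w)$ reduces to $1^{c(n+1)^j}$.

The next rules guess a table:
$$\begin{aligned}
\mathsf{coin}&\to b(e),\\
\mathsf{sel}(b(e),x_0,x_1)&\to b(x_b),\\
\mathsf{leaf}(b_1(e),\dots,b_g(e))&\to\mathsf{box}(b_1(\cdots b_g(e))),\\
\mathsf{twice}(z)&\to\mathsf{join}(z,z),\\
\mathsf{join}(\mathsf{box}(x_0),\mathsf{box}(x_1))&\to\mathsf{box}(\mathsf{sel}(\mathsf{coin},x_0,x_1)),\\
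\mathsf{build}(1(i),z,i',h,w)&\to\mathsf{build}(i,\mathsf{twice}(z),i',h,w),\\
\mathsf{build}(e,\mathsf{box}(t),i',h,w)&\to\mathsf{all}(i',e,t,h,w).
\end{aligned}$$
The coins that choose the entries must be tossed before $\mathsf{box}$ can appear. The coins that choose an address can wait. Thus all later copies of $t$ contain the same table, but each copy can be read at its own address.

The following rules visit every address:
$$\begin{aligned}
\mathsf{all}(1(i),r,t,h,w)&\to\mathsf{both}(\mathsf{try}(\mathsf{coin},i,r,t,h,w)),\\
\mathsf{try}(b(e),i,r,t,h,w)&\to b(\mathsf{all}(i,b(r),t,h,w)),\\
\mathsf{both}(z)&\to\mathsf{and}(z,z),\\
\mathsf{and}(0(e),1(e))&\to e,\\
\mathsf{all}(e,r,t,h,w)&\to q_{\mathrm{in}}(h,w,r,t,t,t,t,e,\dots,e).
\end{aligned}$$

Each state $q$ of $V$ is a function whose arguments are a clock and the stacks; $q_{\mathrm{in}}$ is the initial state. According to its instruction, $q$ has the following rules, where the dots stand for unchanged variables:
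$$\begin{aligned}
q(1(h),\dots,x,\dots)&\to q'(h,\dots,b(x),\dots)&&\text{(push the fixed bit }b),\\
q(1(h),\dots,b(x),\dots)&\to q_b(h,\dots,x,\dots)&&\text{(pop)},\\
q(1(h),\dots,e,\dots)&\to q_e(h,\dots,e,\dots)&&\text{(pop, empty stack)},\\
q(h,\dots)&\to e&&\text{(accept)}.
\end{aligned}$$

Finally, we put $z_0=\mathsf{leaf}(\mathsf{coin},\dots,\mathsf{coin})$ and $z_{j+1}=\mathsf{twice}(z_j)$, and we add
$$\mathsf{main}(w)\to\mathsf{build}(\nu^k_A(w),z_0,\nu^k_A(w),\nu^k_B(w),w).$$
This is a left-linear constructor system, and only the two rules for $\mathsf{coin}$ overlap.

**Lemma 3.2.4.** *The system $\Sigma_L$ has an additive polynomial polygraphic interpretation whose maps all have degree at most $k$.*

*Proof.* We put $e_*=1$ and give the unary constructors the current $x+1$. For functions, we use the columns "Current" and "Heat" below. The last column is for remark 3.2.6.

| Function | Current | Heat | Alternative current |
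|---|---|---|---|
| $y_0(x,w,a)$ | $a+1$ | $1$ | $\max(x,w,a)+1$ |
| $y_j(x,w,a)$, $j\ge1$ | $a+xw^{j-1}$ | $(j+1)xw^{j-1}$ | $\max(w,a)+xw^{j-1}$ |
| $\mathsf{coin}$ | $2$ | $1$ | $2$ |
| $\mathsf{sel}(z,x_0,x_1)$ | $x_0+x_1$ | $1$ | $\max(z,x_0+1,x_1+1)$ |
| $\mathsf{leaf}(\vec x)$ | $g+2$ | $1$ | $\max(\vec x)+g$ |
| $\mathsf{join}(x_0,x_1)$ | $x_0+x_1$ | $3$ | $\max(x_0,x_1)+1$ |
| $\mathsf{twice}(z)$ | $2z$ | $4$ | $z+1$ |
| $\mathsf{build}(i,z,i',h,w)$ | $1$ | $5i+5i'+h$ | $i+2i'+h+\max(z,w)$ |
| $\mathsf{all}(i,r,t,h,w)$ | $1$ | $5i+h$ | $2i+h+\max(r,t,w)$ |
| $\mathsf{try}(z,i,r,t,h,w)$ | $2$ | $5i+h+1$ | $z+2i+h+\max(r,t,w)$ |
| $\mathsf{both}(z)$ | $1$ | $2$ | $z$ |
| $\mathsf{and}(x_0,x_1)$ | $1$ | $1$ | $\max(x_0,x_1)$ |
| $q(h,\vec x)$ | $1$ | $h$ | $h+\max(\vec x)$ |
| $\mathsf{main}(w)$ | $1$ | $Cw^k$ | that of its right-hand side |

Recall that all currents are at least $1$. For every $j\ge0$, the term $y_j(w,w,a)$ has current $a+w^j$ and heat $(j+1)w^j$. So $\nu^j_c(w)$ has current $1+cw^j$ and heat $c(j+1)w^j$.

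Both sides of each rule have the same current, except for $\mathsf{sel}$, where $x_0+x_1\ge x_b+1$, and for $\mathsf{join}$, where $x_0+x_1+2\ge x_0+x_1+1$.

The heat drops by $w^j$ in the rules for $y_{j+1}$, by $5$ in the rules for $\mathsf{build}(e,\dots)$ and $\mathsf{all}(e,\dots)$, and by $h$ in the accepting rule. It drops by $1$ in all the other rules, apart from the one for $\mathsf{main}$. The right-hand side of that rule has heat $g+12+C'w^k$, where $C'=10A+B+(2A+B)(k+1)$. We take $C=C'+g+13$. ∎

We must now analyse all the reductions of $\Sigma_L$, including those that toss coins too early or evaluate counters late.

For a ground term $t$, let $\mathrm{Val}(t)$ be the set of words it reduces to, called its *values*. We say that $t$ is *total* when each of its reducts has a value. The reducts of a total term are total and have no new values. A term $b(t)$ is total exactly when $t$ is, and its values form the set $b\,\mathrm{Val}(t)$. If $t_0$ and $t_1$ are total, then so is $\mathsf{sel}(\mathsf{coin},t_0,t_1)$, and
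$$\mathrm{Val}(\mathsf{sel}(\mathsf{coin},t_0,t_1))=0\,\mathrm{Val}(t_0)\cup1\,\mathrm{Val}(t_1).\tag{4}$$

We call the functions $y_j$ *auxiliary*. Their rules involve only constructors and auxiliary functions; they are orthogonal, hence confluent. A ground term on these symbols *stands for* a word when it reduces to this word. By confluence, it is then total, it has no other value, and its reducts stand for the same word. If it reduces to $b(u)$, then the word starts with $b$ and $u$ stands for the rest.

**Proposition 3.2.5.** *If $u$ stands for $w$, then $\mathsf{main}(u)\to^*e$ if and only if $w\in L$.*

*Proof.* We repeatedly consider a *first root step*. If $f$ is a function and $f(\vec t\,)$ reduces to a term $v$ headed by a constructor, then there are a rule $f(\vec l\,)\to l'$ and a substitution $\sigma$ such that $t_i\to^*l_i\sigma$ for all $i$, and $l'\sigma\to^*v$.

**Tables.** *If $z_j\to^*\mathsf{box}(t)$, then $t$ is total and $\mathrm{Val}(t)\subseteq G(T)$ for some $T:\{0,1\}^j\to\{0,1\}^g$. Conversely, for every such $T$, there is a reduction $z_j\to^*\mathsf{box}(t)$ with $\mathrm{Val}(t)=G(T)$.*

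For $j=0$, the possible $t$ are exactly the words of length $g$. If $z_{j+1}\to^*\mathsf{box}(t)$, the first two root steps give terms $t_0$ and $t_1$ such that
$$z_j\to^*\mathsf{box}(t_0),\qquad z_j\to^*\mathsf{box}(t_1),\qquad\mathsf{sel}(\mathsf{coin},t_0,t_1)\to^*t.$$
Induction gives tables $T_0$ and $T_1$. We put $T(b\alpha)=T_b(\alpha)$ and apply (4). For the converse, we rewrite $z_{j+1}$ to $\mathsf{join}(z_j,z_j)$, obtain one half of $T$ from each copy, and apply the rule for $\mathsf{join}$.

**The machine.** *Let $h$ stand for $1^d$ and let the $t_i$ be total. If $q(h,\vec t\,)\to^*e$, then $V$ accepts from state $q$ with some values of the $t_i$ on its stacks.*

If $q$ is the accepting state, any values will do. Otherwise, we use induction on $d$. The first root step uses a rule $q(1(h'),\vec l\,)\to q'(h',\vec l')$, so $d>0$. For each $i$, either $l_i=l'_i=e$, or both terms consist of the same variable $x_i$ under at most one letter. Since $t_i\to^*l_i\sigma$, the terms $x_i\sigma$ and $l'_i\sigma$ are total.

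By induction, $V$ accepts from $q'$ with values of the $l'_i\sigma$. These are obtained by replacing each $x_i$ in $l'_i$ with a value of $x_i\sigma$. The same replacements in the $l_i$ give values of the $t_i$, from which $V$ reaches that configuration in one step.

**All addresses.** *Let $i$ stand for $1^d$, $h$ for a power of $1$ and $u$ for $w$. Let $r$ be a word and let $t$ be total. If $\mathsf{all}(i,r,t,h,u)\to^*e$, then, for every $r'\in\{0,1\}^d$, the machine $V$ accepts $(w,r'r,v_1,\dots,v_4)$ for some $v_1,\dots,v_4\in\mathrm{Val}(t)$.*

If $d=0$, the first root step calls $q_{\mathrm{in}}$, and the previous claim applies. If $d>0$, the first root step produces $\mathsf{both}(s)$, with $s$ headed by $\mathsf{try}$. The next two root steps show that $s$ reduces both to $0(e)$ and to $1(e)$.

In the reduction of $s$ to $b(e)$, the first root step must use the rule for the letter $b$. So $\mathsf{all}(i',b(r),t',h',u')\to^*e$, where $i'$ stands for $1^{d-1}$ and $t',h',u'$ are reducts of $t,h,u$. Induction covers the words $r'$ that end with $b$, and this holds for both letters $b$.

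**Conclusion.** Assume $\mathsf{main}(u)\to^*e$. The term $\nu^k_A(u)$ stands for $1^N$. So, after the root step for $\mathsf{main}$, there are exactly $N$ root steps with the first rule for $\mathsf{build}$, then one with the second rule. After $j$ of the former, the second argument is a reduct of $z_j$. Hence we reach a term $\mathsf{all}(i,e,t,h,u')$ that reduces to $e$, where $z_N\to^*\mathsf{box}(t)$ and $i$, $h$, $u'$ stand for $1^N$, $1^{B(n+1)^k}$, $w$. The first and third claims give a table that satisfies (3). Thus $w\in L$.

Conversely, let $T$ satisfy (3). We evaluate $u$ and the counters, and unfold $\mathsf{build}$ until its second argument is $z_N$. The first claim then leads to $\mathsf{all}(1^N,e,t,h,w)$, with $\mathrm{Val}(t)=G(T)$ and $h=1^{B(n+1)^k}$.

We show by induction on $d$ that $\mathsf{all}(1^d,r,t,h,w)\to^*e$ for every word $r$ of length $N-d$. For $d=0$, we call $q_{\mathrm{in}}$, reduce the four copies of $t$ to the words given by (3) and run $V$; the clock is long enough. For $d>0$, we apply the rules for $\mathsf{all}$ and $\mathsf{both}$, then toss $0$ in the left copy of $\mathsf{try}$ and $1$ in the right one. Induction gives $\mathsf{and}(0(e),1(e))$, which reduces to $e$. ∎

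Lemma 3.2.4 and proposition 3.2.5 complete the proof of theorem 3.2.1.

Taking the union over $k$ gives exactly NEXP. Moreover, the nondeterministic time hierarchy theorem [17] gives $\mathrm{NP}\subseteq\mathrm{NTIME}(2^n)\subsetneq\mathrm{NTIME}(4^n)$. So there is a system whose currents and heats are all affine, whose polygraphic program makes $O(n)$ computation steps, and whose language is not in NP. No other translation that preserves the language can bring this system back into nondeterministic polynomial time.

**Remark 3.2.6.** The current of $z_N$ is exponential in $N$, but the lower bound does not rely on large currents. If maxima are allowed, we can use the alternative currents of lemma 3.2.4, with the same heats.

Substitution in each rule shows that these currents do not increase. The heat computations are unchanged, except for $\mathsf{main}$. There, $\nu^k_c(w)$ now has current $w+cw^k$ for $c\ge1$, and the right-hand side has heat $g+1+11w+C'w^k<Cw^k$.

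Every operation now satisfies $\varphi_*(\vec x)\ge\max(\vec x)$. Hence every subterm of every reduct of $\mathsf{main}(w)$ has current $O(n^k)$. In particular, all the words that ever occur have length $O(n^k)$.

### 3.3 The case of affine and polynomial constructors

**Theorem 3.3.1.** *The languages accepted by left-linear constructor systems with a polynomial polygraphic interpretation are exactly those of $\mathrm{NTIME}(2^{2^{2^{O(n)}}})$. With affine constructors, they are exactly those of $\mathrm{NTIME}(2^{2^{O(n)}})$. In both cases, the overlap of the two rules for $\mathsf{coin}$ suffices.*

*Proof.* A word of length $n$ has current $2^{2^{O(n)}}$ in general, and $2^{O(n)}$ with affine constructors. The same bounds hold for the heat of $\mathsf{main}(w)$. Theorem 3.1.2 then gives the upper bounds.

For the lower bounds, we use padding. Let $c\ge2$, and take $d=1$ in the affine case and $d=c$ in the general case. We put $f(0)=0$ and $f(n+1)=c(f(n)+1)^d$. For $n\ge1$, we have $f(n)\ge c^n$ if $d=1$, and $f(n)\ge2^{c^{n-1}}$ if $d=c$. So, if $L$ is in the relevant class and $c$ is large enough, the language
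$$L'=\{\,1^{f(|w|)+1}\,0\,w\mid w\in L\,\}$$
is in $\mathrm{NTIME}(2^{O(n)})$.

We take $\Sigma_{L'}$ with $k=1$, and include the rules for $y_j$ up to $j=d$. We add new input letters $\hat0$ and $\hat1$, a new main function $\mathsf{main}'$, and the rules
$$\begin{gathered}
\mathsf{pad}(e)\to e,\qquad\mathsf{pad}(\hat b(x))\to\mathsf{grow}(\mathsf{pad}(x)),\qquad\mathsf{grow}(x)\to\nu^d_c(x),\\
\mathsf{copy}(e)\to e,\qquad\mathsf{copy}(\hat b(x))\to b(\mathsf{copy}(x)),\\
\mathsf{main}'(w)\to\mathsf{main}\big(y_1(\mathsf{pad}(w),e,0(\mathsf{copy}(w)))\big).
\end{gathered}$$
We count $\mathsf{pad}$, $\mathsf{grow}$ and $\mathsf{copy}$ as auxiliary. The auxiliary rules are still orthogonal and involve no other function, so proposition 3.2.5 keeps its proof. On input $w$, the argument of $\mathsf{main}$ stands for $1^{f(|w|)+1}0w$. Hence the new system accepts $L$.

It remains to extend the interpretation of lemma 3.2.4. With $D=c(d+1)+3$, we put
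$$\hat b_*(x)=Dx^d,\qquad\mathsf{grow}_*(x)=1+cx^d,\qquad[\mathsf{grow}](x)=1+c(d+1)x^d.$$
Both $\mathsf{pad}$ and $\mathsf{copy}$ get current $x$ and heat $x$. The recursive rule for $\mathsf{pad}$ requires $Dx^d\ge1+cx^d$ and $Dx^d>1+c(d+1)x^d+x$. The one for $\mathsf{copy}$ requires $Dx^d\ge x+1$. All three hold for $x\ge1$, and the other new auxiliary rules are immediate.

The right-hand side of the rule for $\mathsf{main}'$ has current $1$ and heat $C(2w+1)+4w$. We give $\mathsf{main}'$ the same current and one more unit of heat. When $d=1$, all the constructors are affine. ∎

## 4 Conclusion

For polynomial polygraphic interpretations, weak orthogonality is not needed to transfer termination from the reduced translation to the TRS. Without it, the complexity bound grows by exactly one exponential, for each degree in the additive case and for each of the three kinds of constructors. This loss already occurs with a single binary choice, and it concerns the accepted language, not only the length of badly chosen reductions. A tool that reports the heat as a complexity bound must therefore make a further check, such as confluence, or restrict the strategy.

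Two questions remain open. The first is to identify the class obtained under unrestricted rewriting with the simple interpretations of [5]: there, each nested duplication doubles a current that must stay polynomially bounded, which excludes our construction. The second is to find the counterpart of theorem 3.2.1 for multiset heats, for which theorem 3.1.2 gives termination but no numerical bound.
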